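# Sharp Generalization Bounds for SVM with Sparse Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse constrained SVM of Lu and Li maximizes the margin while allowing at most $s$ of the $n$ training samples to violate it. We ask what this limit guarantees on new data. Let the features lie in the unit ball of any dimension, let the margin be at least $1/B$, and put $D=\min\{B^4,\,B^2\sqrt{\log(en/B^2)}\}$. We prove that the worst-case test error has order $(B^2+s\log(e+D/s))/n$ for every $s$. The limit therefore guarantees an error $O(s/n)$ exactly when $s\gtrsim D$. For $D\le s\le n/8$, the worst-case excess over $s/n$ has order $(B\sqrt s+D)/n$, up to a power of $\log\log n$ on the second term. These rates improve on the tight bound for general large-margin classifiers. They also show that the logarithm-free rate of the hard-margin SVM can fail once samples are discarded, even optimally.

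**Keywords.** Support Vector Machine; Sparse Constraint; Generalization Error; Margin Bound.

## 1 Introduction

A support vector machine (SVM) labels $x\in\mathbb R^m$ by the sign of $\omega^Tx+b$. Write $\theta=(\omega,b)$. The *margin* of a sample $(x_i,y_i)$, with $y_i\in\{-1,1\}$, is $u_i(\theta)=y_i(\omega^Tx_i+b)$, and the sample is a *violator* if $u_i(\theta)<1$. The hard-margin SVM forbids violators, and hinge-loss models charge for them. Lu and Li [10] proposed to limit their number, in the sparse constrained SVM (SCSVM)

$$\min_{\omega,b}\ \tfrac12\|\omega\|^2\qquad\text{s.t.}\qquad \#\{i\le n: u_i(\theta)<1\}\le s. \tag{1}$$

They developed a majorization penalty method for (1) and compared values of $s$ experimentally. The constraint bounds the training error by $s/n$. Does it also keep the test error near $s/n$?

Let the samples be independent draws from a distribution with $\|x\|\le1$. Let $u(\theta)$ be the margin of a fresh draw, and put $\mathrm{err}(\theta)=\mathbb P(u(\theta)\le0)$. Fix $1\le B\le\sqrt n$ and set

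$$L=\log(en/B^2),\qquad D=\min\{B^4,\ B^2\sqrt L\}.$$

Campi and Garatti [3] bounded the risk of convex programs with discarded constraints, but their bound grows with $m$. Dimension-free bounds were obtained by Bartlett and Shawe-Taylor [2], McAllester [12] and Grønlund et al. [5]. The best one is due to Larsen and Schalburg [9]. With the bias treated as an extra feature, it shows that with probability at least $1-e^{-B^2}$ a solution with $\|\omega\|\le B$ satisfies

$$n\,\mathrm{err}(\theta)\le s+O\Big(B\sqrt{s\log(en/s)}+B^2L\Big). \tag{2}$$

As a statement about all large-margin classifiers, (2) is tight [5, 9]. Mathiasen et al. [11] removed the analogous logarithms for classes of finite VC dimension, using a different learner. For $s=0$ and no bias, Hanneke and Kontorovich [6] proved that the SVM itself has $n\,\mathrm{err}=O(B^2+\log(1/\delta))$ with probability $1-\delta$. Their paper is the closest to ours, and we use its reduction to counting deleted sets. For $s>0$ we know of no earlier dimension-free bound for (1) that improves on (2).

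**Our Contribution.** We prove that, in the worst case over distributions and dimensions,

$$n\,\mathrm{err}\ \asymp\ B^2+s\log(e+D/s)\qquad(0\le s\le n). \tag{3}$$

The upper bound holds for all local minimizers of (1), and the lower bound holds even for global ones. For instance, if $s\asymp B^2$ and $L\le B^4$, the true order is $B^2\log(eL)$, whereas (2) gives $B^2L$. For global minimizers and $D\le s\le n/8$, we refine (3) to

$$B\sqrt s+D\ \lesssim\ n\,\mathrm{err}-s\ \lesssim\ B\sqrt s+D\log^4(eD/B^2). \tag{4}$$

The lower bounds require $B\ge2$ and $B\ge18$, respectively.

Section 2 contains the geometric tools. Sections 3 and 4 prove the upper bounds in (3) and (4). Section 5 proves the lower bounds, and Section 6 concludes.

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $s\log(e+D/s)$ means $0$ when $s=0$. Note that $B^2\le D\le n$. Given a list of samples, a *$\tau$-net* of a set $\Theta$ contains, for each $\theta\in\Theta$, some $\theta^*$ with $\max_i|u_i(\theta)-u_i(\theta^*)|\le\tau$. We put $\psi(x,y)=x\log(1+y/x)+y\log(1+x/y)$, with value $0$ if $xy=0$. This function is nondecreasing, concave and homogeneous, and

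$$\log\tbinom{x+y}{x}\le\psi(x,y)\le x+x\log(1+y/x)\le x+y.$$

In particular,

$$\psi(K,4n)\lesssim B^2+KL\qquad(K\ge0). \tag{5}$$

## 2 Approximating a Minimizer by Cuts

A *cut* is an inequality $\omega^Tx+b\ge c$ or $\omega^Tx+b\le c$ with $\|x\|\le1$. For a finite consistent system $\mathcal K$ of cuts, let $\theta(\mathcal K)$ be its solution with least $\|\omega\|$ and, subject to this, least $|b|$.

**Proposition 2.1.** *Let $\theta=\theta(\mathcal K)$ have $\omega\ne0$. Then a cut of each direction is active, and every solution $\theta'$ of $\mathcal K$ satisfies*

$$|b'-b|^2\le\|\omega'-\omega\|^2\le\|\omega'\|^2-\|\omega\|^2 .$$

*Proof.* If one direction had no active cut, a small change of $b$ would make all cuts strict, and $\omega$ could then be shortened. The two active cuts bound $b'-b$ from below and above, which gives the first inequality. The second holds because $\omega$ is the projection of $0$ onto a convex set. ∎

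Call $\theta$ *basic* for a list of samples if $\omega\ne0$ and $\theta=\theta(\mathcal K)$, where $\mathcal K$ consists of those cuts $u_i\ge1$ that $\theta$ satisfies. By convexity and Proposition 2.1, every local minimizer of (1) with $\omega\neq0$ is basic. A basic point stays basic when samples are added to the list.

Points with $\omega=0$ are easy to treat, since their violation region is one of three fixed sets. By Chernoff's bound, with probability at least $1-3e^{-t}$ every feasible point of this kind has $n\,\mathbb P(u(\theta)<1)\le s+\sqrt{2st}+2t$. This implies both upper bounds for such points, so Sections 3 and 4 consider only basic points.

Let $\hat\theta$ be basic with $\|\hat\omega\|\le B$. A *run towards $\hat\theta$* starts with $\mathcal K=\emptyset$ and adds cuts one at a time. Each new cut is satisfied by $\hat\theta$ and violated by the current point $\theta=\theta(\mathcal K)$. The amount of violation is the *depth* of the cut. For $0<\eta<1$, the run is *$\eta$-close* once $\|\omega\|\ge(1-\eta)\|\hat\omega\|$. The next estimate adapts the usual progress argument for margin coresets [7].

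**Proposition 2.2.** *The squared depths in a run sum to at most $49B^2$. Once the run is $\eta$-close, $\|\theta-\hat\theta\|^2\le4\eta B^2$, and the remaining squared depths sum to at most $8\eta B^2$.*

*Proof.* We always have $\|\omega\|\le\|\hat\omega\|$. When $\omega\ne0$, Proposition 2.1 shows that a cut of depth $v$ increases $\|\omega\|^2$ by at least $v^2/4$. Such steps contribute at most $4B^2$. In an $\eta$-close run, $\|\hat\omega\|^2-\|\omega\|^2\le2\eta B^2$, and the second assertion follows.

It remains to count the steps taken from $\omega=0$. Since $\hat\theta$ has an active cut, $|\hat b|\le B+1$, so $|\hat\omega^Tx+\hat b|\le3B$ on the unit ball. Hence $|b|\le3B$ while $\omega=0$. Each step that keeps $\omega=0$ increases $|b|$ by its depth, so these steps contribute at most $9B^2$. The step that leaves $\omega=0$ has depth at most $6B$. ∎

Our runs will have phases indexed by $\eta$, starting at $1/2$ or $1/8$. A run passes from phase $\eta$ to phase $\eta/2$ only when it is $\eta$-close. Consequently,

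$$\sum_{\text{cuts of phase }\eta}(\text{depth})^2\lesssim\eta B^2. \tag{6}$$

We also need Zhang's perceptron net [14].

**Proposition 2.3.** *For a list of at most $2n$ samples, a ball of radius $R$ in $\mathbb R^{m+1}$ has a $\tau$-net of size at most $e^{\psi(K,4n)}$, where $K=\lfloor2R^2/\tau^2\rfloor$.*

*Proof.* Start at the center. While some margin differs from that of the target by more than $\tau$, add $\pm\frac\tau2y_i(x_i,1)$ with the appropriate sign. Each step reduces the squared distance to the target by at least $\tau^2/2$. The result is determined by a multiset of at most $K$ signed indices. ∎

## 3 The Order of the Test Error

We first bound the size of a net for basic points with few violators.

**Proposition 3.1.** *Let $h\in\{\frac12,\frac14,\dots\}$, $X\ge B^2$ and $N=(D+D^2/X)/h^2$. There is a power of two $\eta_0\le h$, with $B^2/\eta_0\lesssim N$, such that the following holds for every list of at most $2n$ samples. The basic points with $\|\omega\|\le B$ and*

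$$\#\{i:1-h<u_i<1-\eta_0/2\}\le n_1,\qquad \#\{i:u_i<1-\eta_0/2\}\le n_2$$

*have an $h/16$-net whose size has logarithm*

$$\lesssim X+B^2/h+\psi(N,n_1)+\psi(B^2/h,n_2).$$

*Proof.* Let $\eta_0\le h$ be the largest power of two with $2^{11}\eta_0B^2/h^2<\max\{1,X/L\}$. Either $\eta_0=h$, or $B^2/\eta_0\lesssim\min\{B^4,B^4L/X\}/h^2$. In both cases $B^2/\eta_0\lesssim N$.

Fix a target $\hat\theta$ as in the statement and write $\hat u_i=u_i(\hat\theta)$. Use the phases $\eta=\frac12,\frac14,\dots,\eta_0$. In phase $\eta$, as long as some unmarked index has $u_i(\theta)<1-\eta$, query the first such index. The query is *near* if $u_i(\theta)\ge1-h/2$, and *far* otherwise. Its answer is the first applicable item below.

- *Raise.* If $\hat u_i\ge1-\eta/2$, add the cut $u_i\ge1-\eta/2$.
- *Lower.* If the query is near and $\hat u_i\le1-h$, add the cut $u_i\le1-h$.
- *Mark.* Otherwise, mark $i$ permanently.

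An index with $\hat u_i\ge1$ is never marked. So at the end of phase $\eta$, the point $\theta/(1-\eta)$ satisfies the system that defines $\hat\theta$. The run is then $\eta$-close, and (6) applies. Every cut of phase $\eta$ has depth at least $\eta/2$. Thus the phase has $O(B^2/\eta)$ cuts, and the whole run has $O(N)$.

The run can be replayed from its answers without knowing $\hat\theta$. We record the answers in the following binary words, padded with unused letters to fixed letter counts.

1. One word records the far answers. A far raise has depth at least $\max\{\eta,h\}/4$, so by (6) there are $O(B^2/h)$ of them in total. There are at most $n_2$ marks. The logarithm of the number of words is $O(\psi(B^2/h,n_2))$.
2. One word records which near answers are marks. There are at most $n_1$ such marks, which gives $O(\psi(N,n_1))$.
3. One word per phase records the other near answers. Near queries occur only when $\eta<h/2$. There are $O(B^2/\eta)$ raises, and $O(\eta B^2/h^2)$ lowers because a lower has depth at least $h/2$. These words contribute $\sum_{\eta<h}O\big(\eta B^2h^{-2}\log(eh/\eta)\big)=O(B^2/h)$.

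Finally, apply Proposition 2.3 around each possible endpoint, with $R^2=4\eta_0B^2$ and $\tau=h/16$. Here $K=0$ or $K\le X/L$, so by (5) this contributes $O(X)$. ∎

The next proposition is the deletion argument of [6], in the form we need. Fix an interval $I$ and a property of $\theta$ that depends symmetrically on $n$ samples. In a list of $n+q$ samples, call a $q$-set $Q$ *deletable* if some $\theta$ has the property for the samples outside $Q$ and has $u_i(\theta)\in I$ for all $i\in Q$.

**Proposition 3.2.** *Suppose that no list has more than $e^{Cq}$ deletable sets. Then, with probability at least $1-e^{-q}$, every $\theta$ with the property satisfies $n\,\mathbb P(u(\theta)\in I)\le e^{C+1}q$.*

*Proof.* Let $\pi$ be the probability of failure, and draw $q$ further samples. They form a deletable set with probability at least $\pi(e^{C+1}q/n)^q$. By exchangeability, this probability is at most $e^{Cq}/\binom{n+q}q\le(e^Cq/n)^q$. ∎

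**Theorem 3.3.** *With probability at least $1-\delta$, every local minimizer of (1) with $\|\omega\|\le B$ satisfies*

$$n\,\mathrm{err}(\theta)\le n\,\mathbb P\big(u(\theta)\le\tfrac12\big)\lesssim B^2+s\log(e+D/s)+\log(1/\delta).$$

*Proof.* Put $q=\lceil B^2+s\log(e+D/s)+\log(2/\delta)\rceil$. We may assume $q\le n$. Take $I=(-\infty,\frac12]$, and let the property be that $\theta$ is basic and feasible with $\|\omega\|\le B$.

The witnesses of deletable sets satisfy Proposition 3.1 with $h=\frac12$, $X=B^2+s$, $n_1=s$ and $n_2=s+q$. Since $\psi(N,s)\lesssim s\log(e+D/s)$, they have a $\frac1{32}$-net of size $e^{O(q)}$.

If $\theta^*$ approximates a witness of $Q$, then $Q\subseteq\{i:u_i(\theta^*)\le\frac{17}{32}\}$. This set consists of violators of the witness, so it has at most $s+q\le2q$ elements. Hence there are $e^{O(q)}$ deletable sets, and Proposition 3.2 applies. ∎

**Remark 3.4.** The proof covers the hard-margin SVM of any $n-s$ of the samples, however they are selected.

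## 4 The Excess Error of Global Minimizers

In this section we put

$$S=s+D,\qquad\Lambda=\log(eS/B^2),\qquad t=10B^2.$$

Let $\hat\theta$ be a global minimizer with the largest test error. All assertions about it concern the event that it exists and $0<\|\hat\omega\|\le B$. We append $n$ independent *ghost* samples to the training list, and write $\hat u_i=u_i(\hat\theta)$ and $F(\theta)=\{i\le2n:u_i(\theta)<\frac14\}$.

### 4.1 Covering the Sets of Violators

**Proposition 4.1.** *Let $a$ be the number of training samples with $\frac18<\hat u_i<1$. There is an absolute constant $C_1$ such that, with probability at least $1-4e^{-t}$,*

$$|F(\hat\theta)|\le C_1S,\qquad\#\{i\le2n:\tfrac14\le\hat u_i\le1-h\}\le C_1\Lambda(a+B^2/h)\quad(h=\tfrac12,\tfrac14,\dots). \tag{7}$$

*Proof.* Fix $h$ and $\bar a\in\{B^2,2B^2,4B^2,\dots\}$ with $\bar a\le2S$. Put $q=\lceil10\Lambda(\bar a+B^2/h)\rceil$ and $I=[\frac14,1-h]$. We claim that, except with probability $e^{-q}$, the condition $a\le\bar a$ implies $n\,\mathbb P(u(\hat\theta)\in I)\lesssim q$. We may assume $q\le n$.

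Use the property from Theorem 3.3, with the added requirement that at most $\bar a$ training margins lie in $(\frac18,1)$. Apply Proposition 3.1 with $X=B^2$, $n_1=\bar a$ and $n_2=s+q$. We have

$$\psi(N,\bar a)\lesssim\bar a\Lambda+\bar a\log(1/h)\le2\bar a\Lambda+\frac{\bar aB^2}{Sh}\lesssim q,\qquad\psi(B^2/h,s+q)\lesssim\frac{\Lambda B^2}h+q .$$

So the net has size $e^{O(q)}$. If $\theta^*$ approximates a witness of $Q$, then $Q$ lies in $\{i:\operatorname{dist}(u_i(\theta^*),I)\le h/16\}$. On this set the witness has margins in $(\frac18,1)$, so the set has at most $\bar a+q\le 2q$ elements. Proposition 3.2 proves the claim.

The probabilities $e^{-q}$ sum to at most $e^{-t}$ over all $h$ and $\bar a$. Theorem 3.3 also gives $n\,\mathbb P(u(\hat\theta)\le\frac12)\lesssim S$, except with probability $e^{-t}$. The ghost samples are independent of $\hat\theta$, so Chernoff's bound turns these estimates into (7). ∎

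The next proposition uses global optimality, through condition (c). If a classifier of smaller norm has few violators outside $F(\theta)$, then it must violate almost all of $F(\theta)$.

**Proposition 4.2.** *Fix a list of $2n$ samples and a sufficiently large absolute constant $C_2$. For $A\ge C_2D\Lambda^2$, let $\Theta_A$ be the set of basic $\theta$ with $\|\omega\|\le B$ such that*

- *(a) $|F(\theta)|\le C_1S$;*
- *(b) $\#\{i:\frac14\le u_i(\theta)\le1-h\}\le A+C_1\Lambda B^2/h$ for $h=\frac12,\frac14,\dots$;*
- *(c) every $\theta'$ with $\|\omega'\|<\|\omega\|$ has at least $|F(\theta)|-A$ violators.*

*If $C_2A\le r\le C_1S$, the sets $F(\theta)$, $\theta\in\Theta_A$, are covered by at most $e^H$ Hamming balls of radius $14r$, where*

$$H\lesssim B^2\log(e+S/r)+AD\Lambda/r .$$

*Proof.* We construct one random set that, for each $\hat\theta\in\Theta_A$, lies within distance $7r$ of $F=F(\hat\theta)$ with probability at least $e^{-H}$. A family of such sets $F$ at pairwise distances above $14r$ then has at most $e^H$ members, and a maximal one gives the cover.

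*The random process.* Let $\eta_1$ be the largest power of two with $512\eta_1B^2<\max\{1,AB^4/(Dr)\}$. The phases are $\eta=\frac18,\frac1{16},\dots,\eta_1$. In phase $\eta$ put $h=\min\{\frac18,\eta r/(C_2A)\}$, so that $h\ge\eta$. For the current point $\theta$, let $U=\{i:u_i(\theta)<\frac34\}$, and let $V$ be the larger label class of $\{i:\frac34\le u_i(\theta)<1-\eta\}$. Starting with no cuts, repeatedly choose one of five moves.

1. With probability $\eta^2$, enter the next phase. If $\eta=\eta_1$, instead pick a uniform $\theta^*$ from the $\frac18$-net of Proposition 2.3, with center $\theta$ and $R^2=4\eta_1B^2$, and output $\{i:u_i(\theta^*)<\frac34\}$.
2. With probability $\eta^2$, stop and output $U$.
3. With probability $\eta^2$, pick a uniform $i\in U$ and add the cut $u_i\ge\frac78$.
4. For each $v\in\{h,2h,4h,\dots\}$, with probability $\frac14(\eta/v)^2$, pick a uniform $i\in V$ and add the cut $u_i\le u_i(\theta)-v$.
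5. With the remaining probability, require the average margin over $V$ to be at least its current value plus $\eta/2$.

Move 5 is a cut because the labels in $V$ agree; averaged cuts also appear in [8]. Its probability is at least $1-\frac12(\eta/h)^2\ge e^{-(\eta/h)^2}$. An impossible or inconsistent move aborts the process.

*Good moves.* Fix $\hat\theta\in\Theta_A$. By (b), at most $r$ indices have $\frac14\le\hat u_i\le\frac78$. In each state we specify the good moves, and we call minus the logarithm of their total probability the *cost* of the state.

Suppose first that more than $r$ indices of $U$ have $\hat u_i\ge\frac78$. Then move 3 with any such index is good. Its depth is at least $\frac18$, and by (a) the cost is $O(\log(1/\eta)+\log(e+S/r))$.

Suppose next that this fails and $|V|>r$. Put $d_i=u_i(\theta)-\hat u_i$. If, for some $v=2^jh$, more than a fraction $(\eta/v)^2/64$ of $V$ has $d_i>v$, fix such a $v$. Move 4 with this $v$ and any such index is good. It has depth $v$, and the cost is $O((v/h)^2\log(eh/\eta))$.

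If there is no such $v$, we show that $\hat\theta$ satisfies the cut of move 5, which is then the good move. For $i\in V$,

$$-d_i\ge\begin{cases}\eta-2d_i,&d_i>h,\\ \eta-\min\{2h,(1-\hat u_i)_+\},&d_i\le h.\end{cases}$$

We bound the average over $V$ of the subtracted terms. The first case contributes at most $\sum_v4v(\eta/v)^2/64\le\eta/8$. In the second case $\hat u_i\ge\frac58$, and the indices with $1-\hat u_i\le\eta/4$ contribute at most $\eta/4$. Apply (b) at the $O(\Lambda)$ dyadic scales between $\eta/4$ and $2h$. It shows that the terms of the remaining indices have sum

$$\lesssim hA+\Lambda^2B^2\lesssim\eta r/C_2,$$

where we used $A\ge C_2D\Lambda^2$ and $\eta\ge\eta_1\gtrsim AB^2/(Dr)$. For large $C_2$ they contribute at most $\eta/8$ to the average. So $-d_i$ has average at least $\eta/2$, as required.

In the remaining states, $|U\setminus F|\le2r$ and $|V|\le r$. If the run is not $\eta$-close, apply (c) to $\theta/(1-\eta)$. This gives $|U|+2r\ge|F|-A$, hence $|U\triangle F|\le7r$, and move 2 is good. If the run is $\eta$-close, move 1 is good. In the last phase we also require $\theta^*$ to approximate $\hat\theta$, which is possible by Proposition 2.2. The output then lies within distance $r$ of $F$.

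*Total cost.* Every sequence of good moves is a run towards $\hat\theta$ that satisfies (6). Its cost in phase $\eta$, apart from the choice of $\theta^*$, is therefore

$$\lesssim\frac{\eta B^2}{h^2}\log\frac{eh}\eta+\eta B^2\Big(\log\frac1\eta+\log\Big(e+\frac Sr\Big)\Big)+\log\frac1\eta .$$

By the definition of $h$, the first term is $\lesssim\eta B^2\log(1/\eta)+(B^2/\eta)(A/r)^2\Lambda$. Since $\eta_1\gtrsim\max\{B^{-2},AB^2/(Dr)\}$, the sum over all phases is $\lesssim B^2\log(e+S/r)+AD\Lambda/r$.

The final net has $K=0$ if $D=B^4$. Otherwise $K\le AB^4/(Dr)$, and (5) bounds the cost of choosing $\theta^*$ by $O(B^2+AD/r)$.

Thus the good sequences form a finite tree in which every path costs at most some $H$ of the stated order. By backward induction, all moves are good with probability at least $e^{-H}$. ∎

### 4.2 The Bound on the Excess Error

**Theorem 4.3.** *With probability at least $1-e^{-B^2}$, every global minimizer of (1) with $\|\omega\|\le B$ satisfies*

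$$n\,\mathrm{err}(\theta)\le s+O\big(B\sqrt s+D\log^4(eD/B^2)\big).$$

*Proof.* Pair the training samples with the ghost samples. Given the unordered pairs, independent fair coins decide which member of each pair is used for training. For a set $G$ of indices, let $\mathrm{tr}(G)$ and $\mathrm{gh}(G)$ count its training and ghost members, and put $\Delta(G)=\mathrm{gh}(G)-\mathrm{tr}(G)$. This is a Rademacher sum. Besides (7), we use three events.

*(E1) Every $\theta'$ with $\|\omega'\|<\|\hat\omega\|$ has at least $2s-2\sqrt{st}$ violators among the $2n$ samples.*

To see this, consider the points with at most $2s-2\sqrt{st}$ violators, if there are any, and fix one with least $\|\omega\|$. It does not depend on the coins. By Hoeffding's inequality it is feasible for (1) with probability at least $1-e^{-t}$, and then (E1) holds.

Next, apply Proposition 3.1 with $h=\frac12$ and $X=D$ to the basic points with $\|\omega\|\le B$ that satisfy (7) with $a$ replaced by $s$. We may take $n_1,n_2\lesssim\Lambda S$. We obtain a $\frac1{32}$-net of size $e^{O(D\Lambda)}$ that does not depend on the coins. For $\theta^*$ in this net, put

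$$G(\theta^*)=\{i:u_i(\theta^*)\le\tfrac1{16}\},\qquad W(\theta^*)=\{i:\tfrac1{16}<u_i(\theta^*)\le\tfrac38\}.$$

*(E2) Every $W=W(\theta^*)$ satisfies $|W|\le4\,\mathrm{tr}(W)+O(D\Lambda)$.*

This holds with probability at least $1-e^{-t}$ by a union bound, because $\mathbb P(\Delta(W)\ge|W|/2)\le e^{-|W|/8}$.

Let $C_3\ge C_2$ and then $C_4$ be large constants. Put $\alpha_k=2^kC_4(B\sqrt S+D\Lambda^4)$ and $A_k=C_3\Lambda\alpha_k$. Let $\mathcal G_k$ consist of the sets $G=G(\theta^*)$ for which some $\theta\in\Theta_{A_k}$ has $G\subseteq F(\theta)$ and $|F(\theta)\setminus G|\le A_k$.

*(E3) For all $k\ge1$ and $G\in\mathcal G_k$, we have $\Delta(G)\le\alpha_k/2$.*

Let $\mathcal N(r)$ be the covering number of $\mathcal G_k$ by Hamming balls of radius $r$. Dudley's inequality [13, Theorem 8.1.6] gives, with probability at least $1-2e^{-t-k}$,

$$\max_{G\in\mathcal G_k}\Delta(G)\lesssim\int_0^{\sqrt{C_1S}}\sqrt{\log\mathcal N(\epsilon^2)}\,d\epsilon+\sqrt{S(t+k)} .$$

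For $\epsilon^2\ge15C_2A_k$, use Proposition 4.2 with $r=\epsilon^2/15$. For smaller $\epsilon$, use $\log|\mathcal G_k|\lesssim D\Lambda$. The right side is then

$$\lesssim B\sqrt{kS}+\Lambda^{3/2}\sqrt{A_kD}\lesssim\alpha_k/\sqrt{C_4}.$$

So (E3) holds with probability at least $1-2e^{-t}$ when $C_4$ is large.

Assume now (7) and (E1)–(E3), and suppose that $\hat\theta$ misclassifies more than $s+\alpha_0$ ghost samples. Let $\theta^*$ approximate $\hat\theta$, with sets $G$ and $W$, and put $a'=s-\mathrm{tr}(G)$. Then

$$\{i:\hat u_i\le0\}\subseteq G\subseteq\{i:\hat u_i\le\tfrac18\}\subseteq F(\hat\theta)\subseteq G\cup W\subseteq\{i:\hat u_i<1\}.$$

It follows that $a\le a'$, $\mathrm{tr}(W)\le a'$ and $\Delta(G)>a'+\alpha_0$. Choose $k\ge1$ with $\alpha_k/2<\Delta(G)\le\alpha_k$. By (E2), $|W|\lesssim\alpha_k$, and so

$$|F(\hat\theta)|\le2\,\mathrm{tr}(G)+\Delta(G)+|W|\le2s+O(\alpha_k).$$

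For $C_3$ large, independently of $C_4$, (7) and (E1) now give $\hat\theta\in\Theta_{A_k}$ and $G\in\mathcal G_k$. This contradicts (E3).

Hence there are at most $s+\alpha_0$ ghost errors, except with probability $8e^{-t}$. A binomial variable is at least the integer part of its mean with probability at least $\frac12$. So $n\,\mathrm{err}(\hat\theta)\le s+\alpha_0+1$, except with probability $16e^{-t}$. The case $\omega=0$ adds $3e^{-t}$, and $19e^{-t}\le e^{-B^2}$.

Finally, $B\sqrt S\le B\sqrt s+D$. If $s/B^2\le(D/B^2)^4$, then $\Lambda\lesssim\log(eD/B^2)$. Otherwise $D\Lambda^4\le B^2(s/B^2)^{1/4}\Lambda^4\lesssim B\sqrt s$. ∎

## 5 Lower Bounds

### 5.1 One Block

We build a system of constraints in which every point that violates few of the drawn constraints violates some constraint of much larger weight, and does so by a wide amount. The construction uses random codes with short lists, an idea going back to Elias [4].

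**Proposition 5.1.** *Let $j,d$ be positive integers such that $\varepsilon=j/d$ is below a small absolute constant and $d\ge\varepsilon^{-3}$. Put $\kappa=j\log(1/\varepsilon)$ and $\gamma=\varepsilon/(64\sqrt d)$. There is a finite family of linear forms $\phi$ of norm at most $1$, with weights of total at most $e^d$, that has the following properties. Draw each form an independent Poisson number of times, with mean equal to its weight, and let $\mathrm{viol}(v)$ count the draws with $\phi(v)<1$.*

- *(i) For a fixed $v^\circ$ with $\|v^\circ\|\le2/\gamma$, the forms with $\phi(v^\circ)<1$ have total weight at most $2d$.*

*With probability at least $1-\varepsilon^3/2$, both of the following also hold.*

- *(ii) Some $v$ with $\|v\|\le2/\gamma$ has $\mathrm{viol}(v)\le j$.*
- *(iii) Every $v$ with $\mathrm{viol}(v)\le128j$ has $\phi(v)\le-1/(16000\gamma)$ for some form of weight $\kappa/4$.*

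*Proof.* Put $d_0=(1-1/e)d$ and $J=\lceil2^{d_0}e^{-\kappa/2}\rceil$. Let $c_1,\dots,c_J$ be independent uniform subsets of $\{1,\dots,d\}$. For a subset $W$, put $\mathcal L(W)=\{l:|c_l\cap W|\le j/8\}$. On vectors $v=(v_0,v_1,\dots,v_d,\xi_1,\dots,\xi_J)$ define

$$\begin{aligned}
\phi_0&=\gamma v_0&&\text{of weight }8d,\\
\phi_i&=\gamma v_0-v_i/2\quad(1\le i\le d)&&\text{of weight }1,\\
\phi'_l&=\gamma v_0-\xi_l/2\quad(1\le l\le J)&&\text{of weight }\kappa/4,\\
\phi_W&=\frac\varepsilon{10}\Big(\frac{8\sqrt d}j\sum_{i\in W}v_i+\sum_{l\in\mathcal L(W)}\xi_l-\frac{v_0}2\Big)&&\text{of weight }8d.
\end{aligned}$$

The form $\phi_W$ is included only if $|\mathcal L(W)|\le1000$. For small $\varepsilon$, the norms are at most $1$ and the total weight is at most $e^d$.

Let $p_l$ have $v_0=\xi_l=1$, $v_i=1/\sqrt d$ for $i\in c_l$, and all other entries zero. Then $\|p_l\|\le2$. One of the two nonnegative sum terms in $\phi_W(p_l)$ is at least $1$, so $\phi_W(p_l)\ge\varepsilon/20\ge\gamma$. Thus $p_l/\gamma$ violates only $\phi'_l$ and the $\phi_i$ with $i\in c_l$. This proves (i).

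Let $Z$ be the set of $i\ge1$ for which $\phi_i$ is drawn, and let $Z_1$ be the set for which it is drawn exactly once. By the Hoeffding and Chernoff bounds, except with probability $O(e^{-1/\varepsilon})$ we have $\big||Z|-d_0\big|\le j$ and $|Z_1|\ge d/3$, and every form of weight $8d$ is drawn at least $d$ times. The next two estimates are conditional on such $Z$ and $Z_1$.

Independently for each $l$, the event that $c_l\cap Z$ is a $j$-subset of $Z_1$ and $\phi'_l$ is not drawn has probability at least $(3\varepsilon)^{-j}2^{-d_0-j}e^{-\kappa/4}$. Multiplied by $J$, this is at least $6^{-j}e^{\kappa/4}\ge e^j$. So some $p_l/\gamma$ satisfies (ii), except with probability $\exp(-e^j)$.

There are at most $e^{128\kappa}$ sets $W\subseteq Z$ with $|Z\setminus W|\le128j$. For each of them,

$$\mathbb E|\mathcal L(W)|\le J\,2^{-d_0+129j}(8e/\varepsilon)^{j/8}\le e^{-\kappa/4},$$

and hence $\mathbb P(|\mathcal L(W)|\ge1000)\le e^{-250\kappa}$. So all these $\phi_W$ belong to the family, except with probability $e^{-\kappa}$.

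On these events, let $\mathrm{viol}(v)\le128j<d$. Then $v$ satisfies every form of weight $8d$, and in particular $v_0\ge1/\gamma$. Put $W=\{i\in Z:\phi_i(v)\ge1\}$, so that $|Z\setminus W|\le128j$. For $i\in W$ we have $v_i\le2\gamma v_0$, whence $(8\sqrt d/j)\sum_{i\in W}v_i\le v_0/4$. Since $\phi_W(v)>0$, some $l\in\mathcal L(W)$ has $\xi_l\ge v_0/4000$. Therefore $\phi'_l(v)\le-v_0/16000$, which gives (iii).

The total failure probability is at most $\varepsilon^3/2$. By averaging, the same is true for some fixed choice of $c_1,\dots,c_J$. ∎

### 5.2 The Hard Distributions

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. In each case below there is a distribution, in a suitable dimension, such that with probability at least $\frac12$ problem (1) is feasible and all its global minimizers satisfy $\|\omega\|\le B$ and the stated bound.*

- *(i) If $B\ge2$ and $0\le s\le n$, then $n\,\mathrm{err}(\theta)\ge c\,(B^2+s\log(e+D/s))$.*
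- *(ii) If $B\ge18$ and $D\le s\le n/8$, then $n\,\mathrm{err}(\theta)\ge s+c\,(B\sqrt s+D)$.*

*Proof.* **Construction.** Take $T$ copies of Proposition 5.1 on orthogonal subspaces, and identify forms with vectors. Assume that

$$Te^{2d}\le n,\qquad10^9\,T\sqrt d/\varepsilon\le B^2,\qquad16jT\le s\le32jT. \tag{8}$$

Put $\tau=32000\gamma\le1$ and $\beta=\gamma/(4\sqrt{T\tau})\le\frac12$. A form $\phi$ of weight $\lambda$ becomes a positive example $x=(\beta,\phi/2)$ of probability $\lambda/n$. The remaining probability goes to a negative example at the origin. With probability at least $0.99$ this example is drawn more than $s$ times, so every feasible point has $b\le-1$.

Each block has probability $p\le e^{-d}$, and the total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$ [1]. So each block is *good*, meaning that (ii) and (iii) of Proposition 5.1 hold, with probability at least $1-\varepsilon^3$.

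Form a vector $v$ by using (ii) in the good blocks and $v^\circ$ in the others. By the Cauchy–Schwarz inequality, the expected number of violated draws per block is at most $j+3d\varepsilon^{3/2}\le2j$. By Markov's inequality, with probability at least $\frac78-4\varepsilon^3$, the vector $v$ violates at most $16jT$ draws and at least $3T/4$ blocks are good. We work on these events.

The point $\omega=((2-\tau)/\beta,\,2\tau v)$, $b=-1$ gives the example of $\phi$ the margin $1+\tau(\phi(v)-1)$, so it is feasible. Since $\|v\|^2\le4T/\gamma^2$, it satisfies $\beta^2\|\omega\|^2\le(2-\tau)^2+\tau\le(2-\tau/2)^2$. Every global minimizer $\hat\theta=((\hat\omega_0,\hat w),\hat b)$ therefore has $\|\hat\omega\|\le2/\beta\le B$ and

$$\hat\tau:=1-\hat b-\beta\hat\omega_0\ge\tau/2 .$$

Its margin at the example of $\phi$ is $1+\hat\tau(\phi(\hat v)-1)$, where $\hat v=\hat w/(2\hat\tau)$. Thus $\hat v$ violates at most $32jT$ draws, and in at least $T/2$ good blocks it violates at most $128j$. By (iii), each of these blocks contains a misclassified example of probability $\kappa/(4n)$. Hence

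$$n\,\mathrm{err}(\hat\theta)\ge\tfrac18\,jT\log(1/\varepsilon). \tag{9}$$

**Parameters.** Suppose that $s>0$, that $z=D/s$ exceeds a large constant, and that $s\log z\ge B^2$. Then $\min\{B^2,\sqrt L\}=D/B^2\ge z/\log z$, so $L\ge z$ and $s\ge\sqrt z$. Choose

$$1/\varepsilon=\lfloor z^{1/10}\rfloor,\qquad j=\lfloor\min\{s/32,\ \varepsilon L/10\}\rfloor,\qquad d=j/\varepsilon,\qquad T=\lfloor s/(16j)\rfloor .$$

Then $d\ge\varepsilon^{-3}$, and the last condition of (8) holds. The second holds because

$$T\sqrt d/\varepsilon\lesssim\varepsilon^{-3/2}\sqrt s+\varepsilon^{-2}s/\sqrt L\lesssim B^2z^{-1/3}.$$

The first follows from $Te^{2d}\le B^2e^{L/5}\le n$.

**Proof of (i).** In the range just considered, (9) gives $n\,\mathrm{err}\gtrsim s\log z$, as required. Outside this range the claimed bound is $O(B^2+s)$, and one of two simple examples suffices. Both place the remaining probability on a negative example at the origin.

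First, give probability $1/(4n)$ to each of $K=\lfloor B^2/4\rfloor$ positive examples $e_1,\dots,e_K$. The point $(2\sum_ie_i,-1)$ is feasible and has $\|\omega\|\le B$. With probability at least $\frac12$, at least half of the $e_i$ are not drawn. A minimizer gives these the same score as the origin, so $n\,\mathrm{err}\ge K/8$.

Second, give one positive example the probability $s/(2n)$. With probability at least $\frac12$ it is drawn at most $s$ times. Then every minimizer has $\omega=0$, and $n\,\mathrm{err}\ge s/2$.

**Proof of (ii).** Fix a large constant $z$, such that in particular $\log\lfloor z^{1/10}\rfloor\ge200$. Let $C$ be large in terms of $z$.

Suppose first that $D\ge CB\sqrt s$, which implies $D\ge C^2B^2$. Choose the parameters above with $D/z$ in place of $s$, so that $jT\asymp D$. Move probability $(s-24jT)/n$ from the negative example to a positive example at the origin. The negative example is still drawn more than $s$ times with probability at least $0.99$, and then every feasible point misclassifies the new example.

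Since $8jT\ge10\sqrt s$, Chebyshev's inequality shows that with probability at least $0.99$ the budget left for the blocks lies in $[16jT,32jT]$. The argument for (9) now gives

$$n\,\mathrm{err}\ge s-24jT+25jT=s+jT,$$

and $jT\gtrsim D+B\sqrt s$.

Suppose finally that $D<CB\sqrt s$. Here the classical example with random labels suffices. Put $K=\lfloor B^2\rfloor-1$ and $\nu=s/K+\frac16\sqrt{s/K}\ge1$. Give probability $\nu/n$ to each $(e_i,\pm1)$ with $i\le K$, and the rest to $(e_{K+1},1)$. Every classifier has $n\,\mathrm{err}\ge K\nu=s+\sqrt{sK}/6$.

Following the majority label at each point gives a classifier with $\|\omega\|\le B$ and $Y=\sum_i\min\{N_i^+,N_i^-\}$ violators, where $N_i^\pm$ are the sample counts. The difference $N_i^+-N_i^-$ has second moment $2\nu$ and fourth moment at most $14\nu^2$. By Hölder's inequality its mean absolute value is at least $\frac23\sqrt\nu$, so $\mathbb EY\le s-\sqrt{sK}/6$. The Efron–Stein inequality gives $\operatorname{Var}Y\le2K\nu\le4s$. Hence $\mathbb P(Y>s)\le144/K\le\frac12$. ∎

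## 6 Conclusions

We determined the worst-case test error of the SCSVM up to absolute constants. The budget $s$ guarantees an error $O(s/n)$ precisely when $s\gtrsim\min\{B^4,B^2\sqrt L\}$, whereas the uniform margin bound requires $s\gtrsim B^2L$. For global minimizers, the leading term $B\sqrt s/n$ of the excess error has no logarithm and is optimal.

Two questions remain. We do not know whether the factor $\log^4(eD/B^2)$ in Theorem 4.3 is needed. Our results also concern minimizers of (1) itself, and do not cover the stationary points of the finite-penalty problem computed in [10].

## References

1. A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95, 1984.
2. P. Bartlett and J. Shawe-Taylor. Generalization performance of support vector machines and other pattern classifiers. In *Advances in Kernel Methods*, MIT Press, 1999.
3. M. C. Campi and S. Garatti. A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. *J. Optim. Theory Appl.* 148, 2011.
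4. P. Elias. List decoding for noisy channels. MIT Research Laboratory of Electronics, 1957.
5. A. Grønlund, L. Kamma and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. arXiv:2006.02175.
6. S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.
7. S. Har-Peled, D. Roth and D. Zimak. Maximum margin coresets for active and noise tolerant learning. *IJCAI*, 2007.
8. T. Joachims. Training linear SVMs in linear time. *KDD*, 2006.
9. K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692.
10. S. Lu and Q. Li. A majorization penalty method for SVM with sparse constraint. arXiv preprint, 2021.
11. M. E. Mathiasen, J. Qian and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363.
12. D. McAllester. Simplified PAC-Bayesian margin bounds. *COLT*, 2003.
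13. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
14. T. Zhang. Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.* 2, 2002.
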